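# Online Learning with Nuclear Norm Regularization: Path-Length Dynamic Regret without Singular Value Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online problems whose loss is a smooth convex function of a matrix plus a nuclear norm penalty, as in robust subspace tracking. Proximal online gradient descent attains dynamic regret linear in the path length $W_K$ of the minimizers, but it computes a full singular value decomposition (SVD) in each of the $K$ rounds. We show that the SVD can be removed. Suppose that the losses have quadratic growth, their minimizers are bounded and of rank at most $r$, the gradient errors are bounded, and the adversary is oblivious. Our algorithm queries one inexact gradient per round and uses it only through $O(r\log(nK))$ matrix-vector products in expectation, where $n$ is the sum of the matrix dimensions. Its expected dynamic regret is $O\big((1+W_K)\log K\log(nK)+\sum_k\varepsilon_k^2\big)$, where $\varepsilon_k$ bounds the $k$-th gradient error. The hidden factors are polynomial in $r$ and the other problem constants, which must be known. No spectral gap, strict complementarity or warm start is needed, and the gradients may change abruptly between rounds. For fixed problem constants, the bound is minimax optimal up to its logarithmic factors, even among algorithms with unlimited computation.

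## I. Introduction

Many tracking problems in signal processing ask for a low-rank matrix that changes over time. A standard example is the background of a video, which must be separated from a sparse foreground as the frames arrive. Dixit, Bedi, Tripathi and Rajawat [1] treated such tasks as online learning with a composite loss. For strongly convex losses, their inexact proximal online gradient descent (IP-OGD) has dynamic regret $O(1+W_K+E_K)$. Here $W_K$ is the path length of the minimizers and $E_K$ is the sum of the norms of the gradient errors.

For a nuclear norm penalty, the proximal step of IP-OGD is a full SVD. The authors of [1] identify this as the expensive part of their method and respond by subsampling the loss, which leaves the proximal operator in the update. This paper asks whether regret linear in $W_K$ can be obtained from a few matrix-vector products per round.

The obvious approach is a few warm-started steps of subspace iteration. Its analysis meets three obstacles.

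- Whenever the rank of the minimizer changes, a singular value crosses the threshold. No spectral gap can therefore be assumed.
- The gradient of the smooth part does not vanish at the minimizer, and it can change completely while the minimizer stays fixed. Misplaced mass in the iterate is then charged at first order.
- The matrix being iterated depends on the learner's own output. Guarantees for randomized subspace iteration on a fixed input sequence do not apply directly.

We overcome all three.

### A. Related work and contributions

Path-length bounds for strongly convex losses appear in [2] and, for composite losses, in [1]. Inexact proximal steps are allowed in [3], but their errors accumulate in the regret.

Online Frank–Wolfe methods replace the SVD by a leading singular pair. Their dynamic regret either depends on the variation of the function values or grows polynomially with $K$ [4]–[6]. The path-length bounds of [5] require minimizers in the interior of the feasible set.

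For a fixed objective, low-rank projections are exact near a solution under a strict complementarity condition [7]. The block Frank–Wolfe method [8] and other weak proximal oracle methods [9] avoid this condition. They need an accurate partial SVD in each step, and the gap-free bounds on its cost grow polynomially with the inverse accuracy. Recovery guarantees for robust subspace tracking, such as [10], use a statistical model and piecewise constant subspaces.

Our inner routine is related to online principal component analysis (PCA). Matrix multiplicative weights [11] and its sketches [12] store the cumulative input matrix. Oja's iteration [13] does not, and it has low regret on commuting inputs [14], but a fixed step size can give linear regret [15]. The recent paper [16] shows that a random real step size restores nearly optimal static regret. We also randomize the step size. Ours is complex, and its analysis adapts the interpolation argument of Sutter, Berta and Tomamichel [17].

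Several other ingredients are borrowed. The outer step is that of [8]. Chains of online learners appear in [18], [19], and feeding one learner per round appears in [20]. Multiplicative updates with a floor come from [21]. Absorbing a variance term into the regret is the self-bounding technique of [22].

The contributions are as follows.

(a) We give an SVD-free algorithm whose expected dynamic regret is linear in $W_K$ up to logarithms (Theorem 1). It assumes quadratic growth, bounded low-rank minimizers, bounded errors and an oblivious adversary. We know of no earlier gap-free bound of this order with logarithmically many products per round.

(b) The gradient errors enter through their squares, and only through their $r$ largest singular values. IP-OGD with a fixed step size cannot achieve the quadratic dependence, even with exact SVDs (Proposition 2).

(c) For fixed problem constants, the bound is optimal up to logarithms (Proposition 1).

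(d) The ridge-regularized robust subspace tracking problem of [1], with the foreground fitted after each observation, is tracked in time nearly linear in the size of the data matrix when the rank and condition number are fixed (Corollary 1).

**Table I.** Regret rates, with problem constants suppressed. $F_K$ is the cumulative variation of the function values.

| Reference | Losses | Spectral operation | Regret |
|---|---|---|---|
| [1] | Strongly convex, composite | Full SVD | $O(1+W_K+E_K)$ |
| [5] | Smooth convex, constrained | Leading singular pair | $O(\sqrt{K(1+F_K)})$ |
| [6] | Convex, constrained | Leading singular pairs | $O(K^{3/4}(1+W_K)^{1/4})$ |
| [16] | Linear (PCA), oblivious | Matrix-vector products | $\tilde O(\sqrt K)$, static |
| **This work** | Quadratic growth, low-rank minimizers, oblivious | $O(r\log(nK))$ products | $\tilde O(1+W_K)+O(\sum_k\varepsilon_k^2)$, in expectation |

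**Notations:** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle M,M'\rangle=\operatorname{Re}\operatorname{tr}(M^*M')$. We also use the norm
$$\|M\|_{(r)}=\Big(\sum_{j\le r}\sigma_j(M)^2\Big)^{1/2}\le\min\{\|M\|_F,\sqrt r\|M\|\}.$$
It satisfies $|\langle M,M'\rangle|\le\sqrt m\,\|M\|_{(r)}\|M'\|_F$ whenever $\operatorname{rank}M'\le mr$ for an integer $m$. A symmetric matrix has positive and negative parts $M_\pm\succeq0$. The map $\operatorname{qr}(\cdot)$ is Gram–Schmidt orthonormalization of the columns. A standard complex Gaussian matrix has independent circularly symmetric entries of unit variance. The letter $C$ denotes absolute constants.

## II. Problem Formulation

The game lasts $K\ge2$ rounds. In round $k$ the learner plays $X_k\in\mathbb R^{n_1\times n_2}$ and pays $h_k(X_k)$, where
$$h_k(X)=f_k(X)+\lambda_k\|X\|_*,\qquad 0\le\lambda_k\le\lambda .$$
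The learner then observes $\lambda_k$ and selects one query point $X$, which need not equal $X_k$. During that round only, it may multiply vectors by the inexact gradient
$$\tilde\nabla f_k(X)=\nabla f_k(X)+e_k(X)$$
and by its transpose. The adversary is *oblivious*: all $f_k$, $\lambda_k$ and $e_k(\cdot)$ are fixed before the learner draws its random numbers.

Let $X_k^\star$ minimize $h_k$. The dynamic regret and the path length are
$$\mathbf{Reg}_K=\sum_{k=1}^K[h_k(X_k)-h_k(X_k^\star)],\qquad W_K=\sum_{k=2}^K\|X_k^\star-X_{k-1}^\star\|_F .$$
Throughout, $n=n_1+n_2$ and $\ell=\log(nK)$.

**Robust subspace tracking:** Given a measurement matrix $M_k$, the objective used for video separation in [1] is
$$H_k(X,S)=\|M_k-X-S\|_F^2+\mu_L\|X\|_F^2+\mu_S\|S\|_F^2+\lambda\|X\|_*+\lambda_S\|S\|_1, \tag{1}$$
where $\|S\|_1$ is the entrywise norm. The background $X_k^\star$ typically moves slowly. The measurements, and hence the gradients, may change abruptly. For this reason we place no restriction on the variation of $f_k$ beyond $W_K$.

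## III. Proposed Online Algorithm: Assumptions and Performance

The basic component is a *tracker*. It receives real symmetric $n\times n$ matrices $A_t$ and predicts a low-rank approximation of $(A_t)_+$. Its directions follow a subspace iteration with a random complex step size, and its weights follow multiplicative updates. Let $\nu=(nK)^{-1/2}$, and let $N_1,N_2,\dots$ be independent standard complex Gaussian $n\times r$ matrices.

**Algorithm 1 (Tracker, with parameters $r,R,\eta$)**

1. **Initialize.** Draw $\tau$ from the density $\omega_0(\tau)=\frac\pi4\operatorname{sech}^2(\pi\tau/2)$. Set $z=1+i\tau$, $d=\lceil|z|+\log_2(K/\nu)\rceil$, $Q_1=\operatorname{qr}(N_1)$ and $w_{1,j}=R/K$ for $j\le r$.
2. **Output** $V_t=\sum_{j\le r}w_{t,j}\,q_{t,j}q_{t,j}^*$, where $q_{t,j}$ is the $j$-th column of $Q_t$.
3. **Update** on receiving $A_t$:
$$B_t=\sum_{l=0}^d\frac{(z\eta A_t)^l}{l!}\,Q_t,\qquad Q_{t+1}=\operatorname{qr}(B_t+\nu N_{t+1}),$$
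$$w_{t+1,j}=\operatorname{clip}_{[R/K,\,R]}\Big(w_{t,j}\exp\big(\eta(q_{t,j}^*A_tq_{t,j}-w_{t,j})\big)\Big).$$

We pass between rectangular and Hermitian matrices with the maps
$$\mathcal H(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad \operatorname{off}(V)=2\operatorname{Re}V_{12},$$
where $V_{12}$ is the upper right $n_1\times n_2$ block of $V$.

The learner arranges $J$ trackers in a chain. Each receives gradients evaluated at a point built from the earlier trackers only, so its input is independent of its own random numbers.

**Algorithm 2 (SVD-free online method, with parameters $J,\alpha,\beta$)**

1. **Initialize** $J$ independent trackers.
2. **For** $k=1,\dots,K$:
   - Let $V_k^s$ be the current output of tracker $s$. Set $X_k^0=0$ and $X_k^s=(1-\alpha)X_k^{s-1}+\alpha\operatorname{off}(V_k^s)$ for $s=1,\dots,J$.
   - **Play** $X_k=X_k^J$.
   - **Draw** $s_k$ uniformly from $\{1,\dots,J\}$, independently of everything else.
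   - **Update** tracker $s_k$, and no other, with the matrix $A_k^{s_k}$, where
$$A_k^s=\mathcal H\Big(X_k^{s-1}-\tfrac1\beta\tilde\nabla f_k(X_k^{s-1})\Big)-\tfrac{\lambda_k}\beta I. \tag{2}$$

All iterates are stored in factored form.

### A. Assumptions

The following hold for every $k$, with known constants.

**A1. Smoothness.** The function $f_k$ is convex, and $\nabla f_k$ is $L$-Lipschitz in the Frobenius norm.

**A2. Quadratic growth.** For some $0<\mu\le L$ and all $X$, we have $h_k(X)-h_k(X_k^\star)\ge\frac\mu2\|X-X_k^\star\|_F^2$.

**A3. Bounded low-rank minimizers.** We have $\operatorname{rank}X_k^\star\le r\le\min\{n_1,n_2\}$ and $\|X_k^\star\|\le R$.

**A4. Bounded errors.** For all $X$, we have $\|e_k(X)\|_{(r)}\le\varepsilon_k\le\gamma$. Only $\gamma$ needs to be known.

Assumption A2 follows from the strong convexity assumed in [1]. The proof uses it only at the points $X_k^s$, which have rank at most $2rJ$ and Frobenius norm at most $\sqrt rR$. Assumption A3 allows the rank to vary and the nonzero singular values to be arbitrarily small.

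Put $\kappa=L/\mu$ and $\Lambda=\lambda+\gamma+L\sqrt rR$. The parameters are
$$\beta=\frac\mu4,\quad\alpha=\frac1{8\kappa},\quad J=\lceil16\kappa\log K\rceil,\quad b=\frac{3\Lambda}\beta,\quad\eta=\frac{10^{-5}}{\kappa^2b}. \tag{3}$$
The numerical constants have not been optimized.

### B. Regret Bounds

The analysis rests on three lemmas. The first compares the directions of a tracker with a moving subspace. Let $\Pi_{t,j}=\sum_{l\le j}q_{t,l}q_{t,l}^*$, with $\Pi_{t,0}=0$.

**Lemma 1.** Let $A_1,\dots,A_T$ be fixed, with $T\le K$ and $\eta\|A_t\|\le1/4$. Let $1\le j\le r$ and $1\le t_0\le t_1\le T$, and let $\Pi_t^\star$ be fixed real orthogonal projectors of rank $j$. Then
$$\mathbb E\sum_{t=t_0}^{t_1}\langle A_t,\Pi_t^\star-\Pi_{t,j}\rangle\le\frac{C\ell}\eta\Big(j+\sum_{t=t_0+1}^{t_1}\|\Pi_t^\star-\Pi_{t-1}^\star\|_*\Big)+\frac{3\eta}2\,\mathbb E\sum_{t=t_0}^{t_1}\|(I-\Pi_{t,j})A_t\Pi_{t,j}\|_F^2 .$$

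The proof is in Appendix A. It matters that the last term vanishes on invariant subspaces of $A_t$. This allows a constant step size in the next lemma, which concerns the losses
$$\phi_t(V)=\tfrac12\|V\|_F^2-\langle A_t,V\rangle .$$

**Lemma 2.** Let $A_t=P_t-Z_t+D_t$ for $t\le T\le K$, where all matrices are fixed, real and symmetric. Suppose that
$$P_t,Z_t\succeq0,\quad\langle P_t,Z_t\rangle=0,\quad\operatorname{rank}P_t\le r,\quad\|P_t\|\le R\le b,\quad\|A_t\|,\|Z_t\|\le b .$$
If $\eta b\le1/36$, then
$$\mathbb E\sum_t[\phi_t(V_t)-\phi_t(P_t)]\le\frac{Cr\ell}\eta\Big(R+\sqrt r\sum_{t\ge2}\|P_t-P_{t-1}\|_F\Big)+162\,\eta b\sum_t\|D_t\|_{(r)}^2 .$$

The proof is in Appendix B. The bound contains neither a spectral gap nor the variation of $Z_t$. It charges the perturbations $D_t$ quadratically, with a coefficient that can be made small.

The third lemma describes one link of the chain. Define $A_k^s$ by (2) for every $s$, whether or not $s=s_k$. Let $\phi_k^s$ be the corresponding loss, and set
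$$P_k=\mathcal H(X_k^\star)_+,\qquad\delta_k^s=h_k(X_k^s)-h_k(X_k^\star),\qquad\rho_k^s=\phi_k^s(V_k^s)-\phi_k^s(P_k).$$

**Lemma 3.** Under A1–A4 and (3), there are decompositions $A_k^s=P_k-Z_k+D_k^s$ that satisfy the matrix conditions of Lemma 2, with $Z_k$ deterministic. Moreover, $\|P_k-P_{k'}\|_F\le\sqrt2\|X_k^\star-X_{k'}^\star\|_F$ and
$$\beta\|D_k^s\|_{(r)}^2\le50\kappa^2\delta_k^{s-1}+4\varepsilon_k^2/\beta, \tag{4}$$
$$\delta_k^s\le\big(1-\tfrac58\alpha\big)\delta_k^{s-1}+\alpha\beta\rho_k^s+6\alpha\varepsilon_k^2/\beta. \tag{5}$$

The proof is in Appendix C. We can now state the main result.

**Theorem 1.** Under A1–A4 and against an oblivious adversary, Algorithm 2 with the parameters (3) satisfies
$$\mathbb E[\mathbf{Reg}_K]\le C\kappa^3\Lambda\,r\,\big(R+\sqrt r\,W_K\big)\log K\,\log(nK)+\frac{56}\mu\sum_{k=1}^K\varepsilon_k^2 .$$
In each round it queries one inexact gradient and uses it in $O(r\log(nK))$ matrix-vector products in expectation.

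*Proof.* Fix $s$. Condition on the whole schedule $(s_k)$ and on the random numbers of trackers $1,\dots,s-1$. By induction along the chain, this determines every $X_k^{s-1}$, and hence every $A_k^s$ and $D_k^s$. The random numbers of tracker $s$ keep their original law.

Lemma 2 therefore applies to the subsequence of rounds with $s_k=s$. Along it, the path length of $P_k$ is at most $\sqrt2W_K$. With $\Xi=Cr\ell(R+\sqrt rW_K)$, we obtain
$$\mathbb E\sum_k\mathbf 1_{\{s_k=s\}}\rho_k^s\le\frac\Xi\eta+162\,\eta b\;\mathbb E\sum_k\mathbf 1_{\{s_k=s\}}\|D_k^s\|_{(r)}^2 .$$
Both $\rho_k^s$ and $D_k^s$ are determined before $s_k$ is drawn. Each indicator may thus be replaced by $1/J$.

Write $\Delta^s=\mathbb E\sum_k\delta_k^s$ and $\mathcal E=\sum_k\varepsilon_k^2$. By (3), we have $162\cdot50\,\kappa^2\eta b\le1/8$ and $162\cdot4\,\eta b\le1$. Multiplying by $\beta J$ and using (4) gives
$$\beta\,\mathbb E\sum_k\rho_k^s\le\frac{\beta J\Xi}\eta+\frac18\Delta^{s-1}+\frac{\mathcal E}\beta .$$
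Substituting this into the sum of (5) over $k$ yields
$$\Delta^s\le\Big(1-\frac\alpha2\Big)\Delta^{s-1}+\alpha\Big(\frac{\beta J\Xi}\eta+\frac{7\mathcal E}\beta\Big).$$
Since $\alpha J/2\ge\log K$, it follows that
$$\mathbb E[\mathbf{Reg}_K]=\Delta^J\le\frac{\Delta^0}K+\frac{2\beta J\Xi}\eta+\frac{56\,\mathcal E}\mu .$$

Optimality of $X_k^\star$ gives $\langle\nabla f_k(X_k^\star),X_k^\star\rangle=-\lambda_k\|X_k^\star\|_*$. By smoothness, $\delta_k^0\le\frac L2\|X_k^\star\|_F^2\le\Lambda\sqrt rR$. Also, $\beta/\eta=3\cdot10^5\kappa^2\Lambda$ and $J\le C\kappa\log K$. This proves the regret bound.

An update uses $rd$ products of $A_k^{s_k}$ with complex vectors. Each needs four real products with the gradient or its transpose. Since $\mathbb E|z|\le2$, we have $\mathbb E d=O(\ell)$. ∎

The algorithm does not need to know $W_K$ or the individual $\varepsilon_k$. Its expected regret is $o(K)$ whenever $W_K\log K\log(nK)$ and $\sum_k\varepsilon_k^2$ are $o(K)$, with the dimensions and problem constants fixed.

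### C. Lower Bounds

**Proposition 1.** Let $0\le W\le2R(K-1)$ and $0\le\varepsilon\le\min\{\gamma,\mu R/2\}$. Consider any randomized learner with unlimited computation, which may read any number of full inexact gradients of $f_k$ after playing $X_k$. There is an oblivious sequence satisfying A1–A4, with $W_K\le W$ and $\varepsilon_k\le\varepsilon$, for which
$$\mathbb E[\mathbf{Reg}_K]\ge\max\Big\{\frac{\mu R(R+W)}8,\ \frac{K\varepsilon^2}{2\mu}\Big\}.$$

*Proof.* Let $F$ be the matrix whose only nonzero entry is $F_{11}=1$. Take $\lambda_k=\lambda$ and $f_k(X)=\frac\mu2\|X-(a_k+\lambda\operatorname{sign}(a_k)/\mu)F\|_F^2$, with $\operatorname{sign}(0)=1$. Then $X_k^\star=a_kF$. If $a_k$ is independent of $X_k$, then A2 shows that the expected regret in round $k$ is at least $\frac\mu2\operatorname{Var}(a_k)$.

For the first bound, use exact gradients. Draw $a_k=\pm R$ independently and uniformly in the first $m=1+\lfloor W/(2R)\rfloor$ rounds, and keep $a_k$ constant afterwards. Then $W_K\le W$, and the expected regret is at least $m\mu R^2/2\ge\mu R(R+W)/8$.

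For the second bound, draw one value $a_k=a\in\{0,2\varepsilon/\mu\}$ uniformly. Always report the gradient that corresponds to $a=\varepsilon/\mu$. The error has norm $\varepsilon$, and the learner obtains no information about $a$.

In both cases some fixed realization achieves at least the average regret. ∎

For fixed problem constants, the minimax regret is thus of order $1+W+K\varepsilon^2$ up to logarithms, with or without SVDs. The next example shows that IP-OGD does not have this dependence on the errors.

**Proposition 2.** Let $0<\varepsilon\le\lambda$. There is a scalar instance with $L=\mu$, $W_K=0$ and $\varepsilon_k\le\varepsilon$ on which IP-OGD, started at the minimizer with step size $a\le1/\mu$, has regret at least $2a\lambda\varepsilon\lfloor K/2\rfloor$.

*Proof.* Take $h_k(x)=\frac\mu2x^2+(-1)^k\lambda x+\lambda|x|$, whose minimizer is $0$. Let the gradient error be $-\varepsilon$ in odd rounds and $0$ in even rounds. An odd round moves the iterate from $0$ to $a\varepsilon$. The following even round costs at least $2\lambda a\varepsilon$. Its gradient step reaches $a\varepsilon(1-a\mu)-a\lambda\in[-a\lambda,a\lambda]$, which the proximal step maps back to $0$. ∎

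For $\varepsilon=K^{-1/2}$ and a fixed step size, this regret is $\Omega(\sqrt K)$. Theorem 1 gives $O(\log^2K)$ on the same instance.

## IV. Large Scale Robust Subspace Tracking

Algorithm 2 stores $O(nrJ)$ numbers. Apart from its products with the gradient, it performs $O(nr^2J\ell)$ arithmetic operations per round in expectation.

We apply it to (1) by minimizing over the sparse component. For given $X$, the minimizer is
$$S_k(X)=\frac{\operatorname{shrink}(M_k-X,\ \lambda_S/2)}{1+\mu_S},$$
where $\operatorname{shrink}$ is entrywise soft thresholding. Let $h_k(X)=H_k(X,S_k(X))$.

**Corollary 1.** Let $\mu_L>0$ and $\mu_S,\lambda_S\ge0$. Let $M_1,\dots,M_K$ be any fixed sequence for which the optimal backgrounds $X_k^\star$ satisfy A3. Put $L=2+2\mu_L$, $\mu=2\mu_L$ and $\gamma=0$. Then Algorithm 2 satisfies
$$\mathbb E\sum_k\big[H_k(X_k,S_k(X_k))-\min H_k\big]\le C\kappa^3\Lambda\,r\big(R+\sqrt r\,W_K\big)\log K\log(nK),$$
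and each round takes $O(\kappa\,r\,n_1n_2\log(nK))$ arithmetic operations in expectation.

*Proof.* The smooth part of $h_k$ is $\mu_L\|X\|_F^2$ plus a Moreau envelope evaluated at $M_k-X$. The envelope is convex with a $2$-Lipschitz gradient, so A1 and A2 hold. The gradient is
$$\nabla f_k(X)=2(X+S_k(X)-M_k)+2\mu_LX .$$
Forming $X_k$ and the query point from their factors costs $O(rJn_1n_2)$. The products cost $O(r\ell\,n_1n_2)$ in expectation, and orthonormalization costs $O(nr^2)$. Theorem 1 completes the proof. ∎

A classical full SVD costs $O(n_1n_2\min\{n_1,n_2\})$. In Corollary 1 the background is predicted before $M_k$ arrives, and the foreground is fitted afterwards. In [1] both are predicted, and the motion of both counts toward the path length. Here only the background counts, and the outliers may have any magnitude.

## V. Conclusion

For nuclear norm regularized losses with quadratic growth and bounded low-rank minimizers, regret linear in the path length does not require an SVD. Against an oblivious adversary, one gradient and $O(r\log(nK))$ products per round attain the minimax order up to logarithms, for fixed problem constants.

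The result has limits. It holds in expectation, it does not cover an adversary that reacts to the learner, and the query point is an intermediate iterate. The powers of $r$ and $\kappa$ are not claimed to be sharp. The lower bound in $W_K$ uses jumps, so it leaves room for better rates when the motion is spread evenly over time. No numerical experiments are reported.

## Appendix A: Proof of Lemma 1

### A. Preliminaries

We use three standard matrix facts [23].

- **Mirsky's inequality:** $\sum_l|\sigma_l(M)-\sigma_l(M')|\le\|M-M'\|_*$.
- **Products of singular values:** the product of the $j$ largest singular values is submultiplicative. It bounds $|\det(U^*MU')|$ when $U$ and $U'$ have $j$ orthonormal columns.
- **Principal angles:** let $\Pi,\Pi'$ be real orthogonal projectors of equal rank, with principal angles $\theta_l\in[0,\pi/2]$. Then $\|\Pi-\Pi'\|_*=2\sum_l\sin\theta_l$. Rotating each principal plane gives a real skew-symmetric $\Omega$, with nonzero eigenvalues $\pm i\theta_l$, such that $e^\Omega$ maps the range of $\Pi$ onto that of $\Pi'$. Hence $\|\Omega\|\le\pi/2$ and $\|\Omega\|_*\le\frac\pi2\|\Pi-\Pi'\|_*$.

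We also use Hirschman's inequality [24], in the form given in [17]. Let $g$ be bounded and continuous on the strip $0\le\operatorname{Re}\zeta\le1$, and holomorphic inside it. For $0<x<1$,
$$\log|g(x)|\le\int_{\mathbb R}\big[(1-x)\,\omega_{1-x}(\tau)\log|g(i\tau)|+x\,\omega_x(\tau)\log|g(1+i\tau)|\big]\,d\tau,$$
where $\omega_x(\tau)=\frac{\sin\pi x}{2x(\cosh\pi\tau+\cos\pi x)}$ is a probability density.

Suppose in addition that $g$ is entire, $g(0)=1$, and $|g|\le1$ on the imaginary axis. Divide by $x$ and let $x\to0$. Since $\omega_x\to\omega_0$ pointwise and $\log|g|$ is bounded above, Fatou's lemma gives
$$\operatorname{Re}g'(0)\le\mathbb E\log|g(z)|, \tag{6}$$
with $z$ distributed as in Algorithm 1.

**Lemma 4.** Let $\Psi\in\mathbb C^{j\times n}$ have rank $j$, and let $N$ be a standard complex Gaussian $n\times j$ matrix. For all $B,B',U\in\mathbb C^{n\times j}$ with $\|U\|\le1$,
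$$\mathbb E\log|\det\Psi(B+\nu N)|\ge\log|\det\Psi B'|-\tfrac2\nu\|B-B'\|_*, \tag{7}$$
$$\mathbb E\log|\det\Psi(B+\nu N)|\ge\log|\det\Psi U|-j\log\tfrac2\nu. \tag{8}$$

*Proof.* Multiplying $\Psi$ on the left by an invertible matrix shifts all the log-determinants equally. We may therefore assume that $\Psi$ has orthonormal rows, so that $\Psi N$ is standard Gaussian. By unitary invariance, we may also take $\Psi B$ to be diagonal, with its singular values $\sigma_l$ on the diagonal.

For a standard complex Gaussian scalar $\xi$, Jensen's formula gives
$$\mathbb E\log|a+c\xi|=\mathbb E\log\max\{|a|,|c\xi|\}\ge\log|a| .$$
The determinant is affine in each entry. Removing the off-diagonal noise one entry at a time therefore cannot increase the expectation. Since $\mathbb E\log|\xi|>-\log2$, we obtain
$$\mathbb E\log|\det\Psi(B+\nu N)|\ge\sum_l\log\max\{\sigma_l,\nu/2\}.$$
This implies (8), because $|\det\Psi U|\le1$. The map $x\mapsto\log\max\{x,\nu/2\}$ is $(2/\nu)$-Lipschitz, so Mirsky's inequality gives (7). ∎

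### B. Proof of the lemma

Gram–Schmidt is nested, so the first $j$ columns of $Q_t$, $B_t$ and $N_t$ obey the recursion of Algorithm 1 by themselves. In this proof these symbols denote only those columns. Set $B_0=0$ and $H_t=\eta A_t$. The Taylor remainder satisfies
$$\|B_t-e^{zH_t}Q_t\|\le2^{-d}e^{|z|/2}\le\nu/K. \tag{9}$$
Note also that $\nu\le1/2$, $e^{-\ell}=\nu^2$ and $\log(2/\nu)\le\ell$.

*Step 1: an analytic function that follows the comparator.* For $t>t_0$, let $\Omega_t$ generate the rotation from $\Pi_{t-1}^\star$ to $\Pi_t^\star$, and put $\Theta=\sum_t\|\Omega_t\|_*$. Let $U_{t_0}$ be a real orthonormal basis of the range of $\Pi_{t_0}^\star$, and let $U_t=e^{\Omega_t}U_{t-1}$. Define
$$\chi(\zeta)=1-(1-e^{-\ell\zeta})^2,\qquad\Gamma_t(\zeta)=\exp(\chi(\zeta)\Omega_t),$$
$$\Psi_t(\zeta)=U_{t_1}^\top e^{\zeta H_{t_1}}\Gamma_{t_1}(\zeta)\,e^{\zeta H_{t_1-1}}\cdots\Gamma_{t+1}(\zeta)\,e^{\zeta H_t},\qquad\Phi(\zeta)=\det\big(\Psi_{t_0}(\zeta)U_{t_0}\big).$$
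The factor $\Gamma_t$ is the comparator's rotation at $\zeta=0$, and it is almost the identity on the line $\operatorname{Re}\zeta=1$.

The function $\Phi$ is entire and bounded on the strip. Since $\chi(0)=1$ and $\chi'(0)=0$,
$$\Phi(0)=1,\qquad\Phi'(0)=\sum_t\langle H_t,\Pi_t^\star\rangle .$$

For imaginary $\zeta$, each $e^{\zeta H_t}$ is unitary. The product of the $j$ largest singular values of $\Gamma_t(\zeta)$ is at most $\exp(\frac12|\operatorname{Im}\chi(\zeta)|\,\|\Omega_t\|_*)$, and
$$|\operatorname{Im}\chi(\zeta)|\le|1-e^{-\ell\zeta}|^2=2\operatorname{Re}(1-e^{-\ell\zeta}).$$
Hence $g(\zeta)=\Phi(\zeta)\exp(-\Theta(1-e^{-\ell\zeta}))$ has modulus at most $1$ on the imaginary axis. It also satisfies $g(0)=1$, $g'(0)=\Phi'(0)-\ell\Theta$, and $|g|\le|\Phi|$ on the strip. By (6),
$$\mathbb E\log|\Phi(z)|\ge\sum_t\langle H_t,\Pi_t^\star\rangle-\ell\Theta. \tag{10}$$

*Step 2: the tracker grows almost as fast as $\Phi$.* Condition on $z$. Almost surely $\Phi(z)\ne0$, and the matrices $\Psi_t=\Psi_t(z)$ are now fixed and of rank $j$. Write $B_{t-1}+\nu N_t=Q_tT_t$, with $T_t$ upper triangular and of positive diagonal. Define
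$$a_t=\log|\det\Psi_tQ_t|,\qquad c_t=\log\det T_t,\qquad\psi_t=\tfrac12\log\det(Q_t^*e^{2H_t}Q_t).$$
Then $a_t+c_t=\log|\det\Psi_t(B_{t-1}+\nu N_t)|$. By (8),
$$\mathbb E[a_{t_0}+c_{t_0}]\ge\log|\Phi(z)|-j\ell .$$

For $t>t_0$, apply (7) conditionally on the past, with $B'=\Gamma_t(z)e^{zH_{t-1}}Q_{t-1}$. This choice gives $\Psi_tB'=\Psi_{t-1}Q_{t-1}$. Since $|\chi(z)|\le3\nu^2\le3/4$, we have
$$\|\Gamma_t(z)-I\|_*\le3\nu^2e^{3\pi/8}\|\Omega_t\|_*\le10\nu^2\|\Omega_t\|_* .$$
Together with (9) and $\|e^{zH_{t-1}}\|\le e^{1/4}$, this yields
$$\mathbb E[a_t+c_t]\ge\mathbb E a_{t-1}-2j/K-13\|\Omega_t\|_* .$$

We next bound the same quantities from above. Concavity of $\log\det$ and $n\nu^2=1/K$ give
$$\mathbb E c_t\le\tfrac12\,\mathbb E\log\det\big(B_{t-1}^*B_{t-1}+I/K\big).$$
For $t\ge2$, (9) shows that $B_{t-1}^*B_{t-1}$ is within $3/(2K)$, in spectral norm, of $Q_{t-1}^*e^{2H_{t-1}}Q_{t-1}\succeq e^{-1/2}I$. Therefore
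$$\mathbb E c_t\le\mathbb E\psi_{t-1}+3j/K .$$
Since $\psi_t\le j/4$, it follows that $\mathbb E c_{t_0}\le2j$. This also holds for $t_0=1$, because $B_0=0$. Finally, $a_{t_1}\le\psi_{t_1}$ by the Cauchy–Binet formula.

The variables $a_t$ are bounded above, so these inequalities show inductively that all the expectations are finite. Telescoping, averaging over $z$ and using (10), we obtain
$$\mathbb E\sum_{t=t_0}^{t_1}\psi_t\ge\sum_{t=t_0}^{t_1}\langle H_t,\Pi_t^\star\rangle-(\ell+13)\Theta-(\ell+7)j. \tag{11}$$

*Step 3: from growth to gain.* Drop the index $t$. Let $S(u)=Q^*e^{2uH}Q$ and $\psi(u)=\frac12\log\det S(u)$. The matrix $Q(u)=e^{uH}QS(u)^{-1/2}$ has orthonormal columns. Put $\Pi(u)=Q(u)Q(u)^*$. Differentiation gives
$$\psi'(0)=\langle H,\Pi(0)\rangle,\qquad\psi''(u)=2\|(I-\Pi(u))HQ(u)\|_F^2 .$$
Since $(I-\Pi(u))e^{uH}\Pi(0)=0$,
$$(I-\Pi(u))HQ(u)=(I-\Pi(u))\,e^{uH}\,(I-\Pi(0))HQ\;S(u)^{-1/2}.$$
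Both $e^{uH}$ and $S(u)^{-1/2}$ have norm at most $e^{u/4}$, so $\psi''(u)\le e^u\psi''(0)$. Taylor's formula and $2(e-2)<3/2$ now give
$$\psi_t\le\langle H_t,\Pi_{t,j}\rangle+\tfrac32\|(I-\Pi_{t,j})H_t\Pi_{t,j}\|_F^2 .$$
Substitute this into (11) and divide by $\eta$. The lemma follows from $\Theta\le\frac\pi2\sum_t\|\Pi_t^\star-\Pi_{t-1}^\star\|_*$ and $\ell>1$. ∎

## Appendix B: Proof of Lemma 2

Write $\rho_t(V)=\phi_t(V)-\phi_t(P_t)$ and
$$\mathcal W=\sum_{t\ge2}\|P_t-P_{t-1}\|_F,\qquad\mathcal D=\sum_t\|D_t\|_{(r)}^2,\qquad\Xi=Cr\ell(R+\sqrt r\,\mathcal W).$$
Let $p_{t,1}\ge\dots\ge p_{t,r}\ge0$ be the leading eigenvalues of $P_t$. The Hoffman–Wielandt inequality gives
$$\sum_{t\ge2}\sum_j|p_{t,j}-p_{t-1,j}|\le\sqrt r\,\mathcal W. \tag{12}$$
We compare $V_t$ with $P_t$ through the matrix $\hat P_t=\sum_jp_{t,j}q_{t,j}q_{t,j}^*$, which has the comparator's eigenvalues and the tracker's directions.

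*Step 1: a self-bounding inequality.* Let $V\succeq0$ be Hermitian, with rank at most $r$ and $\|V\|\le R$. We claim that
$$\langle V,(A_t-V)^2\rangle\le12b\,\rho_t(V)+27b\,\|D_t\|_{(r)}^2. \tag{13}$$
Drop the index $t$ and set $\Delta=\frac12\|V-P\|_F^2+\langle Z,V\rangle$. Since $\langle Z,P\rangle=0$, we have $\rho(V)=\Delta-\langle D,V-P\rangle$. The matrix $V-P$ has rank at most $2r$, so
$$|\langle D,V-P\rangle|\le\tfrac14\|V-P\|_F^2+2\|D\|_{(r)}^2 .$$
Hence $\Delta\le2\rho(V)+4\|D\|_{(r)}^2$.

On the other hand, $A-V=(P-V)-Z+D$ and $Z^2\preceq bZ$. Therefore
$$\|(A-V)V^{1/2}\|_F^2\le3\big(R\|V-P\|_F^2+b\langle Z,V\rangle+R\|D\|_{(r)}^2\big)\le6b\Delta+3b\|D\|_{(r)}^2 .$$
The two bounds together give (13).

*Step 2: the directions.* For $0<y<R$, let $P_t^y$ be the spectral projector of $P_t$ for the eigenvalues above $y$. Let $j_t(y)$ be its rank. Then
$$P_t=\int_0^RP_t^y\,dy,\qquad\hat P_t=\int_0^R\Pi_{t,j_t(y)}\,dy .$$
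For each $y$, split $\{1,\dots,T\}$ into maximal intervals on which $j_t(y)$ is constant. Apply Lemma 1 with $\Pi_t^\star=P_t^y$ on each interval of positive rank, and integrate over $y$. Three kinds of terms arise.

First, each interval costs at most $C\ell r/\eta$ to start. There are at most $1+\sum_t|j_t(y)-j_{t-1}(y)|$ intervals. By (12), the integral of this number is at most $R+\sqrt r\,\mathcal W$.

Second, the projectors move. Consider consecutive comparators $P$ and $P'$. Let $E_1,\dots,E_r$ be mutually orthogonal rank-one eigenprojectors of $P$ for the eigenvalues $p_1,\dots,p_r$. Put $E_0=I-\sum_lE_l$ and $p_0=0$, and define $E'_m$ and $p'_m$ likewise. Then
$$P^y-P'^y=\sum_{l,m}\big(\mathbf 1_{\{p_l>y\}}-\mathbf 1_{\{p'_m>y\}}\big)E_lE'_m .$$
The term $(l,m)=(0,0)$ vanishes, and every other term has rank at most one. Thus
$$\int_0^R\|P^y-P'^y\|_*\,dy\le\sum_{l,m}|p_l-p'_m|\,\|E_lE'_m\|_F=\sum_{l,m}\|E_l(P-P')E'_m\|_F\le(r+1)\|P-P'\|_F .$$

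Third, there is the second-order term. The matrix $\hat P_t$ commutes with every $\Pi_{t,j}$, so
$$\|(I-\Pi_{t,j})A_t\Pi_{t,j}\|_F^2\le\|(A_t-\hat P_t)\Pi_{t,j}\|_F^2 .$$
With $j=j_t(y)$, the right side integrates to $\langle\hat P_t,(A_t-\hat P_t)^2\rangle$.

Since $\|\hat P_t\|_F=\|P_t\|_F$, we have $\rho_t(\hat P_t)=\langle A_t,P_t-\hat P_t\rangle$. Let $\mathcal R_1=\mathbb E\sum_t\rho_t(\hat P_t)$. The three estimates and (13) give
$$\mathcal R_1\le\Xi/\eta+18\eta b\,\mathcal R_1+\tfrac{81}2\eta b\,\mathcal D .$$
Because $18\eta b\le1/2$,
$$\mathcal R_1\le2\Xi/\eta+81\eta b\,\mathcal D. \tag{14}$$

*Step 3: the weights.* Put $g_{t,j}=w_{t,j}-q_{t,j}^*A_tq_{t,j}$, so that $\eta|g_{t,j}|\le2\eta b\le1$. By convexity,
$$\phi_t(V_t)-\phi_t(\hat P_t)\le\sum_jg_{t,j}(w_{t,j}-p_{t,j}).$$
Let $\mathrm{KL}(u,w)=u\log(u/w)-u+w$ and $u_{t,j}=\max\{p_{t,j},R/K\}$. Clipping $w$ to an interval that contains $u$ does not increase $\mathrm{KL}(u,w)$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
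$$g_{t,j}(w_{t,j}-u_{t,j})\le\frac{\mathrm{KL}(u_{t,j},w_{t,j})-\mathrm{KL}(u_{t,j},w_{t+1,j})}\eta+\eta\,w_{t,j}g_{t,j}^2 .$$

On $[R/K,R]^2$, the function $\mathrm{KL}$ is $(\log K)$-Lipschitz in $u$ and takes values in $[0,R\log K]$. By (12), the telescoping terms sum to at most $(rR+\sqrt r\,\mathcal W)(\log K)/\eta$. Replacing $u_{t,j}$ by $p_{t,j}$ costs at most $rR/\eta$ in total.

Finally, $g_{t,j}=q_{t,j}^*(V_t-A_t)q_{t,j}$. The Cauchy–Schwarz inequality gives
$$\sum_jw_{t,j}g_{t,j}^2\le\langle V_t,(A_t-V_t)^2\rangle .$$
Let $\mathcal R_2=\mathbb E\sum_t\rho_t(V_t)$. By (13),
$$\mathcal R_2\le\mathcal R_1+\Xi/\eta+12\eta b\,\mathcal R_2+27\eta b\,\mathcal D .$$
Using (14) and $12\eta b\le1/3$, we conclude that $\mathcal R_2\le\frac92\,\Xi/\eta+162\,\eta b\,\mathcal D$. ∎

## Appendix C: Proof of Lemma 3

*The maps $\mathcal H$ and $\operatorname{off}$.* Write a matrix $V\succeq0$ as $V=FF^*$, and split $F$ into row blocks $F_1$ and $F_2$. Then $V_{12}=F_1F_2^*$, so
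$$\|V_{12}\|_*\le\|F_1\|_F\|F_2\|_F\le\tfrac12\operatorname{tr}V,\qquad\|V_{12}\|_F^2=\operatorname{tr}(F_1^*F_1F_2^*F_2)\le\|V_{11}\|_F\|V_{22}\|_F .$$
It follows that, for every real $Y$,
$$\|\operatorname{off}(V)\|_*\le\operatorname{tr}V,\qquad\|\operatorname{off}(V)\|_F\le\|V\|_F,\qquad\langle Y,\operatorname{off}(V)\rangle=\langle\mathcal H(Y),V\rangle. \tag{15}$$

If $X_k^\star=\sum_l\sigma_lu_lv_l^\top$ is an SVD, then $P_k=\frac12\sum_l\sigma_l\binom{u_l}{v_l}\binom{u_l}{v_l}^\top$. Hence $\operatorname{off}(P_k)=X_k^\star$, and equality holds throughout (15) for $V=P_k$. Also, $P_k$ has rank at most $r$ and norm at most $R$. Projection onto the semidefinite cone is nonexpansive, which gives the stated bound on $\|P_k-P_{k'}\|_F$. By (15) and convexity, $\|X_k^s\|_F\le\sqrt rR$ for all $s$.

*The decomposition.* Drop the index $k$, except on $\lambda_k$. Write $X=X^{s-1}$, $e=e(X)$ and $Y=X-\tilde\nabla f(X)/\beta$. By optimality, the matrix $G^\star=-\nabla f(X^\star)$ satisfies
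$$\|G^\star\|\le\lambda_k,\qquad\langle G^\star,X^\star\rangle=\lambda_k\|X^\star\|_* .$$
Define
$$Z=\mathcal H(X^\star)_-+\frac{\lambda_kI-\mathcal H(G^\star)}\beta,\qquad D^s=\mathcal H\Big(X-X^\star-\frac{\nabla f(X)-\nabla f(X^\star)+e}\beta\Big).$$
Then $A^s=P-Z+D^s$ and $Z\succeq0$. Equality in (15) for $V=P$ gives $\langle Z,P\rangle=0$.

Since $\|X-X^\star\|_F\le2\sqrt rR$, we have $\|\tilde\nabla f(X)\|\le\lambda+2L\sqrt rR+\gamma$. Thus $\beta\|A^s\|\le3\Lambda$. Likewise, $\beta\|Z\|\le\beta R+2\lambda\le3\Lambda$ and $\beta R\le3\Lambda$. All the matrix conditions of Lemma 2 hold.

The map $\mathcal H$ repeats each singular value twice, and $1+L/\beta\le5\kappa$. Therefore
$$\|D^s\|_{(r)}^2\le2\big(5\kappa\|X-X^\star\|_F+\varepsilon/\beta\big)^2\le100\kappa^2\|X-X^\star\|_F^2+4\varepsilon^2/\beta^2 .$$
Multiplying by $\beta=\mu/4$ and applying A2 gives (4).

*The descent step.* Let $U=\operatorname{off}(V^s)$, and define
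$$m(U')=f(X)+\langle\nabla f(X),U'-X\rangle+\tfrac\beta2\|U'-X\|_F^2+\lambda_k\|U'\|_* .$$
Smoothness, convexity of the nuclear norm and $L\alpha=\beta/2$ imply
$$h(X^s)\le(1-\alpha)h(X)+\alpha\Big[m(U)-\tfrac\beta4\|U-X\|_F^2\Big]. \tag{16}$$
Convexity of $f$ gives
$$m(X^\star)\le h(X^\star)+\tfrac\beta2\|X-X^\star\|_F^2. \tag{17}$$

Up to an additive constant, $m(U')+\langle e,U'\rangle$ equals
$$\beta\Big[\tfrac12\|U'\|_F^2-\langle Y,U'\rangle+\tfrac{\lambda_k}\beta\|U'\|_*\Big].$$
By (15), the bracket is at most $\phi^s(V^s)$ at $U'=U$, and it equals $\phi^s(P)$ at $U'=X^\star$. Hence
$$m(U)-m(X^\star)\le\beta\rho^s-\langle e,U-X^\star\rangle. \tag{18}$$

The matrix $U-X^\star$ has rank at most $3r$. By A4,
$$|\langle e,U-X^\star\rangle|\le\sqrt3\,\varepsilon\big(\|U-X\|_F+\|X-X^\star\|_F\big)\le\tfrac\beta4\|U-X\|_F^2+\tfrac\beta4\|X-X^\star\|_F^2+\frac{6\varepsilon^2}\beta .$$
Combining this with (16)–(18) gives
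$$\delta^s\le(1-\alpha)\delta^{s-1}+\alpha\Big[\tfrac{3\beta}4\|X-X^\star\|_F^2+\beta\rho^s+\frac{6\varepsilon^2}\beta\Big].$$
By A2, the first term in the bracket is at most $\frac38\delta^{s-1}$. This proves (5). ∎
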